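# Synthesis of Lossless Communication Protocols for Multi-Agent Systems: Every Two Silent Agents Cost One Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents with independent stochastic dynamics and a common objective, of which only $K$ can communicate in each round. We ask whether they can still attain the value that they would have under unrestricted communication. We show that this is decidable over all protocols, with no bound on memory or horizon. The result holds for discounted rewards, and for reach-avoid objectives whose termination is public or permanent. Whenever a lossless protocol exists, a finite-state one can be synthesized. For every fixed $2\le K<N$, the problem is complete for $(\lceil (N-K)/2\rceil+1)$-EXPTIME. Without the condition on termination, the reach-avoid problem is undecidable.

## 1 Introduction

An optimal policy for a cooperative multi-agent system usually lets the action of each agent depend on the states of all the others. When the channel admits only a few agents at a time, such a policy cannot be executed as it stands. The designer then needs to know whether the restriction really lowers performance, or whether a better use of the channel would avoid any loss.

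Soudijani and Dimitrova [2025] introduced a model of this situation. The agents move independently, and part of each agent's state is public. In every round, a communication policy uses the public information to select the $K$ agents that may talk. Their method searches among positional policies for an optimal one with small entropy-based cost. A positive minimum does not show that loss is unavoidable, because agents could also remember what they have heard and relay it. They name memory and changing availability of the channel as directions for further work.

In this paper, we decide whether *any* protocol attains the centralized optimum. The difficulty is that the agents accumulate unbounded and incomparable knowledge, and some of them may stay out of contact indefinitely. These features normally make distributed synthesis undecidable.

Our main technical result is that the agents can forget all but a bounded amount of private information, whatever the schedule. The bound is a tower of exponentials whose height is half the number $N-K$ of silent agents, rounded up. This gives a complete synthesis procedure, which also handles changing availability. We prove a matching lower bound for every $2\le K<N$. Finally, we show that reach-avoid problems become undecidable if the task can end without the agents noticing.

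**Related work.** Transition-independent decentralized MDPs have been studied mainly over finite horizons [Becker et al., 2004; Goldman and Zilberstein, 2004]. Infinite-horizon threshold problems for locally observable decentralized MDPs are undecidable [Pontiggia et al., 2025]. Private histories can be discarded when everything that is shared is shared with all agents [Mahajan, 2013; Sudhakara et al., 2021]. That argument uses conditional independence of the agents given their common information, which a meeting of a proper subset destroys. We borrow the notion of a prescription from Nayyar et al. [2013].

Distributed synthesis is undecidable in general [Pnueli and Rosner, 1990]. It is decidable under hierarchical information [Berwanger et al., 2018] or recurring common knowledge of the state [Berwanger and Mathew, 2017], neither of which holds here. Several works let processes exchange everything they know. The asynchronous problem is decidable on trees [Genest et al., 2013] but undecidable with six processes [Gimbert, 2022]. Synchronous results cover one decision maker with passive observers [Berwanger et al., 2025], or two processes that cannot stay disconnected indefinitely [Bérard et al., 2022; Bollig et al., 2026]. These synchronous results allow more general specifications than ours. We allow any number of decision makers and arbitrarily long disconnection.

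The closest models are those of Soudijani and Dimitrova [2025] and Karabag et al. [2022]. The closest technique is the reduction of epistemic models by homomorphisms, due to Berwanger et al. [2011], which in general gives only a semi-decision procedure. Our contribution to it is a bound on the reduced models under every public schedule. Our fixpoint computation follows the one for partially observable MDPs [Baier et al., 2008]. The lower bounds use two classical ideas: checking a recited tape at a secret position [Peterson and Reif, 1979], and comparing two agents' answers about a tiling [Bernstein et al., 2002].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME consists of the problems decidable in time $\exp_j(n^{O(1)})$. Hardness refers to polynomial-time reductions.

**Definition 1.** A *multi-agent Markov decision process* (MMDP) consists of $N$ finite MDPs $(\mathcal S^i,\mathcal A^i,P^i,s^i_{\rm init})$. Its joint states and actions form the products $\mathcal S$ and $\mathcal A$, and
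$$P(s,a,u)=\prod_{i\in[N]}P^i(s^i,a^i,u^i).$$

Every local state has an enabled action, and only enabled actions are used. Models are given explicitly, with rational numbers. We put $d=\max(2,\max_i|\mathcal S^i|)$.

A *discounted objective* asks to maximize $\mathbb E\sum_t\gamma^tR(S_t,A_t)$, for a joint reward $R:\mathcal S\times\mathcal A\to\mathbb Q$ and $0<\gamma<1$. A *reach-avoid objective* asks to maximize the probability of reaching $\mathcal S_{\rm target}$ without first visiting the disjoint set $\mathcal S_{\rm avoid}$. In both cases, $v^*(s)$ is the optimal value from $s$ over centralized policies. It can be computed by linear programming.

## 3 Problem Formulation

Meetings of a few agents at a time create overlapping bodies of private knowledge.

**Example 1.** Six robots talk in pairs. The pairs $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ meet first. From then on, only the pairs $\{2,3\}$, $\{4,5\}$ and $\{6,1\}$ meet. Any two of these later pairs know the content of an early meeting that the third pair never learns. Each pair also keeps collecting observations of its own. All six robots must nevertheless avoid collisions with one another.

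We use the games of Soudijani and Dimitrova [2025].

**Definition 2.** A *cooperative Markov game* is an MMDP with a number $K$ and factorizations $\mathcal S^i=\mathcal O^i\times\mathcal L^i$ into public and private parts. We write $\mathcal O=\prod_i\mathcal O^i$. A *coalition* is a set of $K$ agents.

### Execution under Restricted Communication

All agents see the *public history*, which is the sequence of joint public states. Each agent also has a *view*, initially its own state. A *protocol* $\pi=(\pi_{\rm comm},\pi^1,\dots,\pi^N)$ is executed in rounds of two steps.

1. **Meeting.** The policy $\pi_{\rm comm}$ maps the public history to a coalition. Each member replaces its view by the tuple of all members' views.
2. **Move.** The policy $\pi^i$ maps the public history and the view of agent $i$ to an action. The system makes a transition, and each agent appends its new local state to its view.

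A protocol is *lossless* if its value is $v^*(s_{\rm init})$.

A randomized protocol draws a deterministic one before the start. This covers private coins, shared coins, and the imaginary play used in earlier work. No protocol exceeds $v^*(s_{\rm init})$, so a randomized protocol is lossless only if almost every protocol that it draws is lossless. We therefore consider deterministic protocols.

**Problem 1.** Given a cooperative Markov game and an objective, decide whether a lossless protocol exists, and construct one if so.

For a reach-avoid objective, let $Z=\mathcal S_{\rm target}\cup\{s:v^*(s)=0\}$. These are the states at which the outcome is settled. An action $a$ is *conserving* at $s\notin Z$ if $\sum_uP(s,a,u)v^*(u)=v^*(s)$. An *ending* is the first state in $Z$ on a path from $s_{\rm init}$ that uses conserving actions until then.

**Definition 3.** A reach-avoid objective is *overt* if every ending $z$ is

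- *public*: all states with the same public part as $z$ lie in $Z$; or
- *permanent*: all states reachable from $z$ lie in $Z$.

For instance, suppose that $v^*(s_{\rm init})=1$ and that robots either stay parked at their goals or publicly indicate being there. Then the objective is overt, even if collisions are unobservable.

Throughout, we put
$$k=\lceil (N-K)/2\rceil .$$

**Theorem 1.** *For every fixed $2\le K<N$, the existence of a lossless protocol is $(k+1)$-EXPTIME-complete, both for discounted objectives and for overt reach-avoid objectives. If a lossless protocol exists, one with finite memory and bounded messages can be computed.*

Section 4 gives the upper bound, and Section 5 gives the lower bound.

## 4 Protocol Synthesis

We first turn losslessness into a qualitative requirement. We then bound the information that the agents must keep, and finally solve a finite game. The proofs are in Appendix A.

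### 4.1 Losslessness as a Qualitative Task

A *task* consists of sets $\mathit{Safe}\subseteq\mathcal S\times\mathcal A$, $F\subseteq\mathcal S$ and $\mathcal O_{\rm stop}\subseteq\mathcal O$. A path *stops* when its public state first enters $\mathcal O_{\rm stop}$. It *satisfies* the task if all its state-action pairs before stopping are safe, and it either stops or visits $F$ infinitely often.

**Proposition 1.** *For a discounted or overt reach-avoid objective, one can compute a task such that a protocol is lossless if and only if it satisfies the task almost surely. For fixed $N$, this takes polynomial time.*

We assume that the initial public state is not in $\mathcal O_{\rm stop}$, since otherwise every protocol is lossless.

### 4.2 Bounding the Private Information

**Definition 4.** For $G\subseteq[N]$, a *$G$-structure* is a finite nonempty set $X$ of tuples $x=(x^i)_{i\in G}$, called *worlds*. The entry $x^i$ is a *token* of agent $i$ and is labelled with a state in $\mathcal S^i$. We write $\mathrm{st}(x)$ for the tuple of labels. A *morphism* is a family of label-preserving maps on tokens, one per agent, that sends worlds to worlds.

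A *structure* is an $[N]$-structure. Two worlds are adjacent if some agent has the same token in both, and *components* are taken with respect to this adjacency. A *prescription* $\alpha$ assigns an action $\alpha^i(x^i)$ to each token. The two steps of a round act on structures as follows.

- $\mathrm{Meet}(X,c)$ replaces $x^i$ by $(x^j)_{j\in c}$ for each $i\in c$, keeping its label.
- $\mathrm{Move}(X,\alpha,o)$ consists of the tuples $((x^i,u^i))_i$ such that $x\in X$, the state $u$ has public part $o$, and $P(\mathrm{st}(x),\alpha(x),u)>0$. The token $(x^i,u^i)$ has label $u^i$.

Fix a protocol and a public history, and hence a schedule of meetings. We count time in steps, two per round. A *history* $h$ at time $t$ is a tuple of local state sequences up to that time that agrees with the public history. It need not have positive probability.

Let $V_t^i(h)$ be the resulting view of agent $i$, and let $V^G_t(h)=(V^i_t(h))_{i\in G}$. A view determines the agent's own states and earlier views. We identify a set of histories with the structure formed by their tuples of views.

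**Definition 5.** A group $G$ is *isolated* in $[\tau,t]$ if every meeting between these times is contained in $G$ or disjoint from $G$. For such a group, start with $E_i=\{i\}$ at time $\tau$, and let the members of each meeting replace their sets $E_i$ by the union of these sets. The group is *pooled* in $[\tau,t]$ if it is isolated and $E_i=G$ at time $t$ for all $i\in G$.

If $G$ is pooled in $[\tau,t]$, then the view of each member at time $t$ determines $V_\tau^G$.

**Definition 6.** Let $U$ be a set of histories at time $t$. Its *$(G,\tau)$-fibers* are the nonempty sets
$$\{V_t^G(h): h\in U,\ V_\tau^G(h)=\xi\},$$
regarded as $G$-structures. Two distinct isomorphic components of one such fiber are *twins*, provided that $G$ is pooled in $[\tau,t]$. To *delete* a twin $\Phi$ is to remove from $U$ all histories $h$ with $V_t^G(h)\in\Phi$.

Intuitively, every member of $G$ knows which twin has occurred, and no outsider does. The members can therefore all pretend that it was the other one.

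A *pruned run* is a sequence of nonempty sets $U_0,U_1,\dots$, where $U_0$ contains only the initial history. For $t\ge1$, let $U_t^+$ result from $U_{t-1}$ by the Meet or Move operation that the protocol and public history specify. Then $U_t$ is obtained from $U_t^+$ by deleting twins, one at a time, until none remain.

**Theorem 2.** *There is a constant $C$, computable from $N$, such that the following hold in every pruned run.*

1. *There is a morphism $U_t^+\to U_t$ that is the identity on $U_t$. The deletions can be chosen to keep any one given history of $U_t^+$.*
2. *$|U_t|\le B:=\exp_k(d^C)$ for all $t$.*

### 4.3 The Synthesis Procedure

Call a structure *small* if it has at most $B$ worlds and its tokens are named by elements of $[B]$. A *plan* at a small structure $X$ consists of:

- a coalition $c$;
- a prescription $\alpha$ such that $(\mathrm{st}(x),\alpha(x))\in\mathit{Safe}$ for all $x\in\mathrm{Meet}(X,c)$;
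- for each $o\notin\mathcal O_{\rm stop}$ such that $\mathrm{Move}(\mathrm{Meet}(X,c),\alpha,o)$ is nonempty, a morphism $\varphi_o$ from that structure to a small structure $Y_o$.

It is a *$W$-plan* if all the $Y_o$ belong to the set $W$.

A *node* is a pair $(X,x)$ with $x\in X$. Given a plan, each possible successor state $u$ defines an edge from this node. If the public part $o$ of $u$ lies in $\mathcal O_{\rm stop}$, the edge leads to a special node *stop*. Otherwise it leads to $(Y_o,y)$, where $y$ is the image under $\varphi_o$ of the world obtained from $x$ and $u$. The *goals* are *stop* and the nodes $(Y,y)$ with $\mathrm{st}(y)\in F$.

A set $W$ of small structures is a *certificate* if every node $(X,x)$ with $X\in W$ has a nonempty path to a goal that uses only $W$-plans.

**Theorem 3.** *The following are equivalent, and for fixed $N$ and $K$ they can be decided in $(k+1)$-EXPTIME.*

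1. *Some protocol satisfies the task almost surely.*
2. *Some certificate contains a one-world structure labelled $s_{\rm init}$.*
3. *The task is satisfied almost surely by a protocol in which each agent stores only a token from $[B]$ and the state of a common finite automaton reading the public history. Only tokens are exchanged at meetings.*

## 5 Lower Bounds

The height of the tower cannot be reduced. The proofs for this section are in Appendix B.

**Theorem 4.** *For every fixed $2\le K<N$, the existence of a lossless protocol is $(k+1)$-EXPTIME-hard. This holds for discounted objectives, and for overt reach-avoid objectives with $v^*(s_{\rm init})=1$.*

The reduction forces $K+1$ agents to maintain a secret tape of polynomial length. Two further agents lengthen this tape exponentially. One of them recites the long tape while the short tape holds a position at which the recitation is checked. The other learns the latest secret data, and then the two exchange roles. The communication policy, which never learns a secret, supplies the last exponential.

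The assumption on termination cannot be dropped.

**Theorem 5.** *For every fixed $2\le K<N$, the existence of a lossless protocol for general reach-avoid objectives is undecidable. This holds when $v^*(s_{\rm init})=1$. It also holds when all endings in $\mathcal S_{\rm target}$ are public and $v^*(s_{\rm init})$ is unrestricted.*

## 6 Discussion and Future Work

**Changing availability.** Suppose that each public state comes with its own nonempty list of permitted coalitions, of any sizes. Treat a coalition of at most one agent as no meeting. Appendix A uses only that every meeting has at least $K$ members, so it applies with $K=2$. Together with Theorem 4, this shows that the more general problem is $\lceil N/2\rceil$-EXPTIME-complete for every fixed $N\ge3$.

**Practical methods.** The benchmarks of Soudijani and Dimitrova [2025] have $N=3$ and $K=2$. For these parameters the problem is 2-EXPTIME-complete, so no exponential-time method can recognize all lossless instances. On the other hand, messages of polynomial length suffice whenever $N-K\le2$.

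**Limitations.** We decide whether the loss is zero, and do not compute the smallest loss when it is positive. Our agents may relay what they have learned, meetings are two-way, and the schedule depends only on public information. Noisy messages and privately initiated meetings are not covered.

## A Proofs from Section 4

### Proof of Proposition 1

Here $t$ counts rounds. For a discounted objective, put
$$\Delta(s,a)=v^*(s)-R(s,a)-\gamma\sum_uP(s,a,u)v^*(u)\ge0 .$$
By telescoping, the loss of a protocol is $\sum_t\gamma^t\,\mathbb E\,\Delta(S_t,A_t)$. Take $\mathit{Safe}=\{\Delta=0\}$, $F=\mathcal S$ and $\mathcal O_{\rm stop}=\emptyset$.

For a reach-avoid objective, put $\Delta(s,a)=v^*(s)-\sum_uP(s,a,u)v^*(u)\ge0$ for $s\notin Z$. Let $\theta$ be the hitting time of $Z$. The success probability is $\mathbb E[v^*(S_\theta);\theta<\infty]$, so telescoping gives the loss
$$\mathbb E\sum_{t<\theta}\Delta(S_t,A_t)+\lim_{t\to\infty}\mathbb E[v^*(S_t);\theta>t].$$
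Outside $Z$, the function $v^*$ is bounded away from zero. Hence a protocol is lossless exactly when it almost surely reaches $Z$ and uses only conserving actions until then.

Let $\mathit{Safe}$ contain the conserving pairs and all pairs with state in $Z$. Let $F$ contain the states of $Z$ from which no path leaves $Z$. Let $\mathcal O_{\rm stop}$ contain the public states that occur only as public parts of states in $Z$.

A path that satisfies this task reaches $Z$ by conserving actions. Conversely, a path that reaches $Z$ by conserving actions enters it at an ending. If this ending is public, the path stops there. If it is permanent, the path stays in $F$. ∎

### Proof of Theorem 2, Part 1

Call a set $U$ of histories *local* if it contains every history $h$ such that, for each $i$, the view of agent $i$ in $h$ is a token of that agent in $U$.

The set $U_0$ is local. Meet preserves locality, because new views determine old ones. Move preserves locality as well. Indeed, if each token $(V^i(h),u^i)$ occurs after the move, then $h$ belongs to the old set, and each local transition to $u^i$ has positive probability under the prescription. By independence, so does the joint transition.

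It remains to treat one deletion from a local set $U$. Let $\Phi$ and $\Phi'$ be twins in the $(G,\tau)$-fiber over $\xi$, with isomorphism $\psi:\Phi\to\Phi'$. Let $U'$ result from deleting $\Phi$.

Since $G$ is pooled, the view of any one member of $G$ determines the fiber, and hence also the component. It therefore determines whether a history of $U$ is deleted. This shows that $U'$ is local.

Let $\rho$ act as $\psi$ on the tokens of $\Phi$ and as the identity on all other tokens. By the preceding paragraph, $\rho$ fixes every history of $U'$.

Now let $h$ be a deleted history. Choose $h'\in U$ with $V_t^G(h')=\psi(V_t^G(h))$. Let $h''$ consist of the local sequences of $h'$ on $G$ and those of $h$ outside $G$. Since $V_\tau^G(h')=\xi=V_\tau^G(h)$, the histories $h''$ and $h$ coincide up to time $\tau$. Both $G$ and its complement $\bar G$ are isolated from then on, so
$$V_t^G(h'')=V_t^G(h'),\qquad V_t^{\bar G}(h'')=V_t^{\bar G}(h).$$
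By locality, $h''\in U$. Its $G$-part lies in $\Phi'$, so $\rho(h)=h''\in U'$.

Composing these morphisms proves the first claim. Either of two twins may be deleted, and a given history belongs to at most one of them. This proves the second claim. ∎

### Proof of Theorem 2, Part 2

We use only that every meeting has at least $K\ge2$ members. We write $\mathrm{poly}(z)$ for a quantity bounded by $(dz)^{C'}$, where $C'$ is computable from $N$.

Let $\beta(G,\tau,t)$ be the largest size of a $(G,\tau)$-fiber of $U_t$. Let $\kappa(G,\tau,t)$ be the largest size of a component of such a fiber. Let $g(n)$ be the supremum of $\beta(G,\tau,t)$ over groups of at most $n$ agents and intervals in which they are isolated. Since $|U_t|=\beta([N],0,t)$, it suffices to bound $g(N)$.

**Elementary bounds.** For $q\le t$, the prefix at time $q$ of a history in $U_t$ lies in $U_q$. Thus, for $\tau\le q\le t$ and any partition $(G_j)$ of $G$,
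$$\beta(G,\tau,t)\le\beta(G,\tau,q)\,\beta(G,q,t),\qquad \beta(G,\tau,t)\le\prod_j\beta(G_j,\tau,t).\tag{1}$$
Over a single step in which $G$ is isolated, $\beta\le d^N$.

If $G$ is pooled in $[r,t]$ with $r\ge\tau$, then $V_r^G$ is constant on components. Hence
$$\kappa(G,\tau,t)\le\beta(G,r,t).\tag{2}$$

There are at most $(md)^{Nm}$ isomorphism types of $G$-structures with $m$ worlds. Since $U_t$ has no twins, a group $G$ that is pooled in $[\tau,t]$ satisfies
$$\beta(G,\tau,t)\le\sum_{m=1}^{\kappa(G,\tau,t)}m\,(md)^{Nm}\le2^{\mathrm{poly}(\kappa(G,\tau,t))}.\tag{3}$$
If moreover $\kappa(G,\tau,t)=1$, the type of a component is just its tuple of labels, and so $\beta(G,\tau,t)\le d^{|G|}$. In particular, $g(1)\le d$.

**Lemma 1.** $g(K)\le d^{2K}$.

*Proof.* Let $G$ be isolated in $[\tau,t]$, with $|G|\le K$. If no meeting takes place inside $G$, then each member is isolated, and (1) gives the bound $d^K$.

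Otherwise every such meeting involves all of $G$. Let the last one end at time $q$. Then $G$ is pooled in $[\tau,q]$, and all members have the same view at time $q$, so $\kappa(G,\tau,q)=1$. Thus $\beta(G,\tau,q)\le d^K$. The first case gives $\beta(G,q,t)\le d^K$. ∎

**Short intervals.** Let $G$ be isolated in $[\tau,t]$, with $|G|=n\ge2$. Call the interval *short* for $G$ if $G$ is not pooled in $[\tau,q]$ for any $q<t$. In particular, an interval in which $G$ is not pooled is short.

Call a meeting inside $G$ *productive* if it changes one of the sets $E_i$ of Definition 5. There are at most $n^2$ productive meetings. Removing their steps leaves at most $n^2+1$ maximal intervals of positive length, which we call *phases*. In each phase, divide $G$ into *classes* of agents with equal sets $E_i$. Each class is isolated during its phase, since a meeting across classes would be productive.

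If the interval is short, every phase has at least two classes. Indeed, $i\in E_i$ for all $i$, so the sets can only all be equal if they all equal $G$. By (1), a short interval therefore satisfies
$$\beta(G,\tau,t)\le\mathrm{poly}(b)\le\mathrm{poly}(g(n-1)),\tag{4}$$
where $b$ is the largest value of $\beta$ for a class over its phase, or $1$ if there is no phase.

Suppose next that $G$ is pooled in $[\tau,t]$. Its *last start* is the largest $r\ge\tau$ such that $G$ is pooled in $[r,t]$. Every interval $[q,t]$ with $q>r$ is short. Allowing one more step for $q=r$, we obtain
$$\beta(G,q,t)\le\mathrm{poly}(g(n-1))\qquad\text{for all }q\in[r,t].\tag{5}$$

Apply (4) if $G$ is not pooled, and (2), (3) and (5) if it is. This gives
$$g(n)\le2^{\mathrm{poly}(g(n-1))}.\tag{6}$$
So $g(N)$ is finite. The next lemma halves the height of the resulting tower.

**Lemma 2.** *For $3\le n\le N$, we have $g(n)\le2^{\mathrm{poly}(g(n-2))}$.*

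*Proof.* Put $D=g(n-2)$. By (6), $\mathrm{poly}(g(n-1))\le2^{\mathrm{poly}(D)}$. In view of (4), it suffices to consider a group $G$ of size $n$ that is pooled in $[\tau,t]$.

Let $r$ be its last start, and let $q_0$ be the least time such that $G$ is pooled in $[r,q_0]$. The interval $[r,q_0]$ is short and ends with a productive meeting. We claim that
$$\kappa(G,\tau,q)\le\mathrm{poly}(D)\quad\text{for some }q\in[r,q_0].\tag{7}$$
Given (7), we have $\beta(G,\tau,q)\le2^{\mathrm{poly}(D)}$. This follows from (3) if $G$ is pooled in $[\tau,q]$, and from (4) otherwise. Then (1) and (5) finish the proof. To prove (7), we examine the phases of $[r,q_0]$.

*Case 1: no class of size $n-1$ is pooled in its phase.* Classes of size at most $n-2$ have $\beta\le D$ over their phases. Classes of size $n-1$ have $\beta\le\mathrm{poly}(D)$, by (4). The first inequality in (4) now gives $\beta(G,r,q_0)\le\mathrm{poly}(D)$. By (2), we can take $q=q_0$.

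*Case 2: some class $H=G\setminus\{j\}$ is pooled in its phase.* This phase is followed by a productive meeting, from time $q-1$ to time $q$. That meeting contains $j$ and a member of $H$.

Let $\tau'$ be the end of the last meeting of $j$ in $[\tau,q-1]$, or $\tau'=\tau$ if there is none. Both $H$ and $\{j\}$ are isolated in $[\tau',q-1]$. This interval contains the phase, so $H$ is pooled in it. Let $r'\ge\tau'$ be the last start of $H$ in this interval.

At time $q$, the view of every member of $G$ determines $V^H_{r'}$. The members of $H$ know it by pooling, and $j$ learns it at the meeting. Hence $V^H_{r'}$ is constant on each component of a $(G,\tau)$-fiber of $U_q$.

The view $V^j_{\tau'}$ is also constant on such a component. If $\tau'=\tau$, it is fixed by the fiber. Otherwise it equals the view of a member of $H$ at time $\tau'\le r'$, which $V^H_{r'}$ determines.

On the component, $V^H_{q-1}$ therefore takes at most $\beta(H,r',q-1)\le\mathrm{poly}(D)$ values, by (5). Likewise, $V^j_{q-1}$ takes at most $g(1)\le d$ values. Together they determine $V_q^G$. This proves (7). ∎

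Since $N-2k\le K$, applying Lemma 2 a total of $k$ times and then Lemma 1 gives $g(N)\le\exp_k(d^C)$. ∎

### Proof of Theorem 3

**(1) implies (2).** Let $\pi$ satisfy the task almost surely. Every finite path consistent with $\pi$ has positive probability. Hence, after any such path that has not stopped, $\pi$ chooses a safe action, and some consistent proper extension stops or ends in $F$.

Let $W$ consist of the structures $U_t$, for even $t$, in all pruned runs of $\pi$ along public histories that have not stopped. By Theorem 2, they are small after renaming tokens. The set $W$ contains the initial structure.

Take $U_t\in W$, a history $h\in U_t$, and a possible next state $u$ under $\pi$. We construct a $W$-plan that follows this transition. Let $c$ be the coalition chosen by $\pi$. Prune $\mathrm{Meet}(U_t,c)$ to a set $U_{t+1}$ that keeps $h$, and let $\rho$ be the morphism from Theorem 2. Let $\alpha_0$ be the prescription of $\pi$ on $U_{t+1}$, and put $\alpha=\alpha_0\circ\rho$. This prescription is safe, because $\alpha_0$ is safe and $\rho$ preserves labels.

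For each possible $o\notin\mathcal O_{\rm stop}$, the maps $(x^i,s^i)\mapsto(\rho^i(x^i),s^i)$ form a morphism
$$\mathrm{Move}(\mathrm{Meet}(U_t,c),\alpha,o)\to\mathrm{Move}(U_{t+1},\alpha_0,o).$$
Compose it with a pruning of the right-hand side. When $o$ is the public part of $u$, choose a pruning that keeps the extended history $hu$.

The result is a $W$-plan with an edge from $(U_t,h)$ to *stop* or to $(U_{t+2},hu)$. Repeat this construction along an extension of $h$ that stops or ends in $F$. It yields a nonempty path to a goal, so $W$ is a certificate.

**(2) implies (3).** Let $W$ be a certificate. The common automaton stores a structure $X\in W$ and selects $W$-plans. The members of the coalition exchange tokens, and all agents follow the prescription. Each agent then observes $o$ and its own new state, and applies its part of $\varphi_o$.

By induction, the tokens always form a world of $X$ labelled with the true state. Hence every action before stopping is safe.

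It remains to select plans so that goals recur. Fix a path to a goal from each node of $W$, and let $\ell$ bound the lengths of these paths. The automaton works in *laps*. At the start of a lap, it puts a pebble on each world of $X$. It then serves the pebbles one at a time.

To serve a pebble, it uses the plans on the fixed path from the node that the pebble occupies when its service begins. In each round, it predicts for this pebble the next state on that path. For every other pebble, it predicts some possible successor state. After observing $o$, it discards the pebbles whose prediction has a different public part, and moves the others along their predicted edges. The served pebble is also discarded when it completes its path.

A lap ends when no pebble remains, which takes at most $B\ell$ rounds. Let $p$ be the least positive transition probability. One pebble starts on the true world. Conditionally on any past, all predictions for this pebble come true with probability at least $p^{B\ell}$. In that case, the play stops or visits $F$ during the lap. Thus the play almost surely stops or visits $F$ infinitely often. The automaton is finite and reads only public states.

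**(3) implies (1).** The token of an agent is a function of its view and the public history.

**Complexity.** Start with all small structures. Repeatedly remove a structure if one of its nodes lacks the required path with respect to the current set. No member of a certificate is ever removed, and the final set is a certificate. For input size $n$, the numbers of structures, nodes and plans are at most $2^{(Bn)^{O(1)}}$. The running time is therefore $\exp_{k+1}(n^{O(1)})$. ∎

## B Proofs from Section 5

### Tape Games

A *tape game* has a finite-state *referee* with an initially blank tape of fixed length. The players are a *scheduler* and some *helpers*. Each state of the referee carries one of the following instructions, each of which returns a bit.

- **coin** tosses a private fair coin.
- **pub** tosses a fair coin and announces the outcome.
- **sched** lets the scheduler choose and announce a bit.
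- **ask**$(j)$ lets helper $j$ choose a bit, which is not announced.
- **show**$(j)$ reveals all private coins so far to helper $j$, and returns $0$.

In a *turn*, the referee announces and executes its instruction, and changes state according to the returned bit. It then sweeps once from left to right, rewriting the cells as a deterministic finite transducer. The state after the sweep starts the next turn.

The *transcript* is the sequence of announcements. The scheduler's choices are functions of the transcript. A helper's choices are functions of the transcript and the coins shown to it. The players *win* if they have strategies under which no turn starts in a rejecting state, whatever the coins. Once the strategies are fixed, a helper can reconstruct the whole play up to its last **show**. A tape game is *open* if it uses only **pub** and **sched**.

**Lemma 3.** *Deciding whether the players win an open tape game with tape length $\exp_k(n)$, where $n$ is given in unary, is $(k+1)$-EXPTIME-hard.*

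*Proof.* By Chandra et al. [1981], $(k+1)$-EXPTIME equals alternating space $\exp_k(n^{O(1)})$. Take an alternating machine that halts on every branch. The referee writes the input in its first sweep. It resolves existential choices by **sched** and universal choices by **pub**, and rejects when the machine rejects.

The head is marked on a separate track. A head move is simulated by cyclically rotating either this track or the content track one cell to the right. Two sweeps suffice per machine step: one reads the scanned cell and the last cell, and the other writes and rotates. Turns that need no bit execute **pub** and ignore the result. ∎

**Lemma 4.** *From a tape game $T$ with tape length $2^L$, one can construct a tape game $T'$ with tape length $L$ that the players win if and only if they win $T$. The new referee is independent of $L$ and is computable in polynomial time. The game $T'$ has two more helpers than $T$. If $T$ is open, no helpers are needed.*

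*Proof.* The new tape has three binary tracks, holding a counter $z$ and two pointers $x,x'$ into the old tape. A sweep can increment $z$, compare it with the pointers, copy $x'$ to $x$, or shift a bit into $x'$. To *draw* $x'$, the referee shifts in $2^L$ private coins, counted by $z$. Turns that need no bit execute **coin** and ignore the result.

The finite control stores the state of $T$ and two tape symbols $y,y'$. One of the new helpers is the *reciter*, and the other is the *listener*. Initially the referee draws $x'$, copies it to $x$, and sets $y$ to blank. It simulates each turn of $T$ in five stages.

1. Execute the instruction of $T$ and update the state of $T$.
2. Execute **show** for the listener.
3. Draw $x'$.
4. For each cell $z$ in order, ask the reciter for its content, bit by bit. Reject if $z=x$ and the answer differs from $y$. Feed the answer to the transducer of $T$. If $z=x'$, store the output in $y'$.
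5. Set $(x,y):=(x',y')$ and exchange the two roles. Reject if the new state of $T$ is rejecting.

If $T$ is open, the scheduler always recites, using **sched**, and stages 2 and 3 are omitted. In both versions, all loops have fixed length. Until rejection, the instructions within a simulated turn depend only on the instruction of $T$ and the current roles.

Suppose that the players win $T$. They use the same strategies in stage 1, and the reciter tells the truth. It can do so because it was the listener in the previous turn, after that turn's bit had been returned. In the first turn the tape is blank. In the open case, the transcript determines the tape. So the players win $T'$.

Conversely, fix winning strategies in $T'$. We claim that all recitations are true. Otherwise, take a play and its first false recitation, at cell $z$. Change the coins of the draw that produced the current pointer $x$ so that $x=z$, and keep all other coins.

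In the open case, nobody sees the changed coins. In the general case, they were tossed in stage 3 of the previous turn, or at initialization. They have since been shown only in stages 1 and 2 of the current turn, to helpers who have not been asked anything afterwards.

Thus the transcript and all answers, up to and including the false one, remain the same. The earlier recitations are true, so $y$ is the true content of cell $z$. The referee rejects, which is a contradiction.

Now fix all pointer coins and ignored coins to $0$. The remaining plays faithfully simulate the plays of $T$. The transcript of $T'$ and the information of each old helper are functions of their counterparts in $T$. The choices made in stage 1 therefore define winning strategies for $T$. ∎

### From Tape Games to Markov Games

Call a protocol *safe* if all its possible state-action pairs lie in $\mathit{Safe}$.

**Lemma 5.** *Fix $K\ge2$ and $N\ge K+1+m$. Given a tape game with $m$ helpers and tape length $n$ in unary, one can construct in polynomial time a cooperative Markov game and a set $\mathit{Safe}$ such that a safe protocol exists if and only if the players win.*

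*Proof.* The agents are a *hub*, $K-2$ *followers*, two *keepers* $\mathsf a$ and $\mathsf b$, the $m$ helpers, and possibly some idle agents. Only the hub and the keepers have nontrivial states, and only the hub has a nontrivial public part. The set $\mathit{Safe}$ consists of the pairs that obey rules R1–R6 below.

**Forcing the schedule.** The state of the hub names a keeper or helper as the *guest* of the round. It also contains a private fair bit, the *challenge*, which is drawn afresh and independently in each transition. The action of every other agent includes an *echo* bit.

- **R1.** The followers and the guest echo the challenge.

Flipping the latest challenge changes neither the guest nor the public history. It affects only the views of the hub and of the agents that meet it. Thus, from round 1 on, a safe protocol must select the hub, the followers and the guest. These fill the coalition. The meeting in round 0 carries no information.

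**Simulating a turn.** The hub stores the referee's state and its position within the turn. A turn consists of a preparation round, an instruction round, and three rounds for each tape cell. The guests of these three rounds are $\mathsf b,\mathsf a,\mathsf a$. The guest of any other round is $\mathsf a$, unless specified below.

The hub's public state displays the instruction from the start of the turn. It displays the announced bit, if any, after the instruction round. The instructions are implemented as follows.

- For **coin** and **pub**, the hub's transition in the instruction round tosses the coin.
- For **show**$(j)$, helper $j$ is the guest of the instruction round.
- For **sched**, the hub chooses a bit in the preparation round and stores it privately. The next guest is $\mathsf a$ or $\mathsf b$ according to this bit. Since the coalition must contain the guest, the bit is a function of the public history in every safe protocol.
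- For **ask**$(j)$, the hub and helper $j$ each include an answer bit in their actions in the instruction round. The hub continues with its own bit.

We add two rules.

- **R2.** The two answer bits for **ask** agree.
- **R3.** No turn starts in a rejecting state.

In the third round for cell $z$, the hub's action names a symbol as the content of $z$. Its transition feeds this symbol to the transducer, and records the cell and the output as the *last write* $(z_0,\sigma_0)$. Before the first write, $z_0$ is not a cell. The *current tape* of a play is the result of applying all writes so far to the blank tape. It is not stored in any state.

**Checking the tape.** A keeper privately stores a pointer $x\in[n]$ and either a symbol or the mark "?". It can *redraw*, which chooses a uniformly random pointer and sets the mark. It can *commit* a symbol, which stores that symbol, or it can wait. The first transition of $\mathsf b$ draws a uniformly random pointer and stores the blank symbol.

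- **R4.** A keeper redraws if it is the guest. Otherwise it commits if it holds "?", and waits if it does not.

So a keeper commits only just after being the guest, and the other keeper then holds a symbol.

- **R5.** Suppose that a keeper with pointer $x$ commits $\sigma$, while the other keeper holds $(x',\sigma')$. If $x=z_0$, then $\sigma=\sigma_0$. If $x=x'\ne z_0$, then $\sigma=\sigma'$.
- **R6.** If the hub names a symbol for the cell to which $\mathsf b$ points, it names the symbol stored by $\mathsf b$.

**Winning strategies give a safe protocol.** The communication policy computes each guest from the public history and the scheduler's strategy. The keepers can do the same. The hub knows all the referee's coins, so it can compute the whole play, including the other players' choices. Each helper knows at least what it knows in the tape game.

A committing keeper met the hub in the previous round. Any write in that round was determined by what the hub then knew, so the keeper knows the current tape. Truthful behavior therefore obeys all the rules.

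**A safe protocol gives winning strategies.** We show by induction on rounds, simultaneously for all plays, that every committed or named symbol is the current content of its cell.

Both keepers redraw between any two writes, and no commit takes place in a round with a write. By the induction hypothesis, a stored symbol is therefore correct unless its cell is $z_0$. When the hub names a symbol, $\mathsf b$ has committed since the last write, so its symbol is correct in any case.

Consider a keeper that commits $\sigma$ for pointer $x$. If $x=z_0$, then R5 gives the claim. Otherwise, change the latest draw of the other keeper to $x$, and keep all other random outcomes. That keeper has attended no meeting since this draw, except possibly the present one, from which the committing keeper is absent. The committing keeper thus has the same view and public history in the new play, and again commits $\sigma$. The current tape is also the same. By R5 and the induction hypothesis, $\sigma$ is correct.

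For a symbol named by the hub for cell $z$, change the latest draw of $\mathsf b$ to $z$. Keeper $\mathsf b$ has attended no meeting since that draw, so R6 gives the claim in the same way.

Finally, fix all challenges and keeper pointers to constants. The play is then determined by the referee's coins, and it faithfully simulates the tape game. The public history is determined by the transcript. The view of a helper is determined by the transcript and the coins tossed before its last **show**. The bits returned by **sched** and **ask** thus define strategies in the tape game, and these win by R3. ∎

### Proof of Theorem 4

Start with an open game from Lemma 3. Apply Lemma 4 once in its open form and $k-1$ times in its general form. The result has tape length $n$ and $2(k-1)$ helpers. Since $K+1+2(k-1)\le N$, Lemma 5 applies. It remains to express safety as losslessness.

Give the hub an absorbing public state *done*, in which no rule applies. Add an *escape* action for the hub in round 0. It leads to a single test round, in which the only rule is that all other agents echo a fresh challenge, and then to *done*. A centralized policy can pass this test. No protocol can pass it surely, because $K<N$.

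Let every other transition of the hub lead to *done* with probability $1/2$, and otherwise proceed as before. These changes do not affect the existence of a safe protocol.

For the discounted objective, give reward $0$ to safe pairs and $-1$ to unsafe pairs. The escape gives $v^*(s_{\rm init})=0$, so a protocol is lossless exactly when it is safe.

For the reach-avoid objective, let each agent privately record its previous local state and action. This gives it no new information. Let $\mathcal S_{\rm avoid}$ contain the states whose recorded joint pair is unsafe. Let $\mathcal S_{\rm target}$ contain all other states in which the hub is *done*.

The escape gives $v^*(s_{\rm init})=1$. Hence all endings are target states, and they are public. Every protocol reaches *done* almost surely, so again a protocol is lossless exactly when it is safe. ∎

Proposition 1 and Theorems 3 and 4 together prove Theorem 1.

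### Proof of Theorem 5

It is undecidable whether a finite set of Wang tiles tiles the plane [Berger, 1966]. By compactness, it does so exactly when it tiles the square of side $2^\ell$ for every $\ell\ge1$. We may assume that some pair of tiles matches horizontally and some pair matches vertically.

Agents $2,\dots,K$ must echo a fresh challenge of agent 1 in every round, as in R1. In the first transition, agents 1 and $N$ each draw a private *mode* uniformly from $\{0,1,2\}$. The *offset* is $(1,0)$ if both modes are 1, it is $(0,1)$ if both are 2, and it is $(0,0)$ otherwise.

In each later transition, these two agents each draw two private fair bits. They are the next binary digits, least significant first, of a position $(x,y)$ for agent 1 and a position $(x',y')$ for agent $N$. With probability $1/2$, agent 1 publicly marks the current digits as the last ones. Both agents then name a tile, and agent 1 enters a public state *done*.

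Agent 1 stores the carries and current digits of $x+1$ and $y+1$, as well as the current digits of $x$ and $y$. The joint state thus shows whether the current digits of $(x',y')$ differ from those of $(x,y)$ plus the offset. If they do, call the state a *mismatch*.

The named tiles *pass* if they are equal for offset $(0,0)$, match horizontally for offset $(1,0)$, and match vertically for offset $(0,1)$. They also pass if adding the offset overflows.

Record previous states and actions as in the proof of Theorem 4. Let $\mathcal S_{\rm avoid}$ contain the states that record a wrong echo, and the *done* states whose tiles do not pass. Let $\mathcal S_{\rm target}$ contain the remaining *done* states and the remaining mismatches. A centralized policy can always echo correctly and name passing tiles, so $v^*(s_{\rm init})=1$.

A tiling of the plane gives a lossless protocol. Agents $1,\dots,K$ always meet, and agents 1 and $N$ name the tiles at their positions.

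Conversely, take a lossless protocol. Every possible public history also occurs in a play without a mismatch. The echo rule therefore forces the coalition $\{1,\dots,K\}$ from round 1 until the tiles are named, and agents 1 and $N$ learn nothing private about each other.

Fix the challenges and the number $\ell$ of digits. The named tiles are then functions $f_p(x,y)$ and $f'_q(x',y')$ of the respective modes and positions. The zero offset gives $f_p=f'_q$ for all $(p,q)\notin\{(1,1),(2,2)\}$. These equalities identify all six functions. The two other offsets say that this common function tiles the square of side $2^\ell$. As $\ell$ is arbitrary, the tiles tile the plane.

For the last claim of the theorem, put the mismatches in $\mathcal S_{\rm avoid}$ instead. All target states are then *done* states, so all endings in $\mathcal S_{\rm target}$ are public. Whether a mismatch occurs does not depend on the actions, and $v^*(s_{\rm init})$ is the probability that none occurs. A lossless protocol must again succeed in every terminating play without a mismatch, so the same argument applies. ∎
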